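# Universality beyond the convergence threshold for inertial dynamics and splitting algorithms driven by potential and nonpotential operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Inertial methods for $\nabla f(x)+B(x)=0$, with $f$ convex and $B$ $\lambda$-cocoercive, converge under conditions that tie the damping to $\lambda$. We describe what they can do when convergence is lost.

We first consider the dynamic with viscous damping $\gamma$ and implicit Newton-like damping parameters $\beta_f,\beta_b$. If $\lambda\gamma^2+\gamma\beta_b<1$, every smooth flow without rest points on a closed manifold is, after a constant rescaling of time, an attractor of this dynamic for some finite-dimensional problem with $f$ strongly convex and $B$ strongly monotone and $\lambda$-cocoercive. If $\lambda\gamma^2+\gamma\beta_b\ge1$, no such flow occurs for these problems. In the first regime, convergence from rational initial data is undecidable for one fixed semialgebraic problem in $\mathbb R^{22}$.

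We then prove a dichotomy for algorithms with constant coefficients that call one potential and one nonpotential oracle per iteration. It requires stability on one scalar problem and a nonvanishing coupling between the oracles. On the interior of its problem class, either the algorithm converges linearly at a dimension-free rate, or every diffeomorphism of a closed manifold is realized on an attractor of one of its iterates. The dichotomy is false without the nonpotential oracle.

## 1 Introduction

Momentum has been a standard way of speeding up first-order methods since the work of Polyak [21]. For a convex potential, its continuous model is forgiving: the heavy ball converges for every friction coefficient $\gamma>0$, as soon as a minimizer exists [4]. This changes when the force has a nonpotential part, as in games and saddle point problems. If that part is $\lambda$-cocoercive, Attouch and Maingé [7] need the condition $\lambda\gamma^2>1$.

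Adly, Attouch and Vo [2] showed that one can do with less friction by evaluating the two forces at extrapolated positions:

$$\ddot x(t)+\gamma\dot x(t)+\nabla f\big(x(t)+\beta_f\dot x(t)\big)+B\big(x(t)+\beta_b\dot x(t)\big)=0. \tag{iDINAM}$$

They prove that the trajectories converge when

$$\gamma\beta_f>1,\qquad \lambda>\frac{(\beta_b-\beta_f)^2}{4(\gamma\beta_f-1)}, \tag{1.1}$$

and they obtain parallel results for splitting algorithms. The purpose of the extrapolation is to control oscillations.

This raises the question of which oscillations there are to control. The usual counterexamples are growing spirals and cycles. One might hope that convexity and monotonicity still impose some order outside the region of convergence, so that bounded trajectories would be, say, asymptotically quasi-periodic. We show that they do not, even for strongly monotone problems in finite dimension.

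1. **Universality (Theorem 4.1).** If $\lambda\gamma^2+\gamma\beta_b<1$, every smooth flow without rest points on a closed manifold is smoothly conjugate, up to a constant time factor, to an attractor of (iDINAM). The inequality is necessary and sufficient.

2. **Undecidability (Theorem 4.2).** In the same regime there is one semialgebraic problem for which no algorithm decides, from rational initial data, whether the trajectory converges.

3. **A dichotomy for algorithms (Theorem 5.1).** Consider a method with constant coefficients, any finite memory, one potential oracle and one nonpotential oracle. Under two elementary hypotheses on its coefficients, a single nonconvergent run in the interior of its problem class forces the method to be universal. If there is no such run, it converges linearly in every Hilbert space.

The third result is not a consequence of linear instability. It applies to Polyak's method with an arbitrarily small nonpotential term, in a setting where every linear problem is solved (Example 6.1). In the universality statements, the dimension, the operators and the time factor depend on the system being reproduced.

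Section 2 fixes the setting and discusses earlier work. Section 3 reduces (iDINAM) to a first-order equation, and Section 4 proves the results in continuous time. Section 5 treats algorithms, including the proximal-gradient algorithm of [2]. Section 6 gives two examples.

## 2 Problem statement and related works

### 2.1 General presentation

Let $\mathcal H$ be a real Hilbert space. We consider the equation

$$\nabla f(x)+B(x)=0. \tag{2.1}$$

In Sections 3 and 4 we assume:

- **(A1)** $f:\mathcal H\to\mathbb R$ is strongly convex, with Lipschitz continuous gradient.
- **(A2)** $B$ is strongly monotone and $\lambda$-cocoercive, the latter meaning $\langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2$.
- **(A3)** $\gamma>0$, $\lambda>0$, $\beta_f\ge0$ and $\beta_b\ge0$.

Then (2.1) has a unique solution, and (iDINAM) defines a flow on $\mathcal H\times\mathcal H$ with a unique rest point.

We write $\operatorname{Lip}$ for the Lipschitz constant. Expanding a square shows that $\operatorname{Lip}(2\lambda B-I)\le\rho$ is equivalent to

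$$\langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2+\frac{1-\rho^2}{4\lambda}\|x-y\|^2 . \tag{2.2}$$

In particular, $\operatorname{Lip}(2\lambda B-I)<1$ implies (A2).

A *closed manifold* is a nonempty compact $C^\infty$ manifold without boundary. A compact invariant set of a flow or a map is called an *attractor* if there are $C,c>0$ such that, for every orbit starting close enough to it, the distance to the set at time $t$ is at most $Ce^{-ct}$ times the initial distance. The letter $C$ denotes constants that may change from line to line.

### 2.2 Related works

#### 2.2.1 Convergence results

Inertial dynamics with cocoercive operators go back to [5, 7]. Implicit Hessian damping for potentials was studied in [3]. Explicit and implicit Newton-like dampings for (2.1) were introduced in [1] and [2].

A short computation shows that (1.1) holds for some $\beta_f$ exactly when $\lambda\gamma^2+\gamma\beta_b>1$, and that one may then take $\beta_f=\beta_b+2\lambda\gamma$. Thus universality begins at the boundary of the region covered by [2], and for $\beta_f=\beta_b=0$ at the boundary of the region covered by [7].

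Recent work on the convergent side includes the accelerated method of Lee, Ryu and Yun [15], whose continuous model has the form (iDINAM), and the rates under metric subregularity of [17].

#### 2.2.2 Counterexamples

Attouch and Maingé [7] use a linear operator in the plane to show that a damping condition is needed. For vanishing damping, nonconvergent trajectories exist even in the potential case [26].

In discrete time, Lessard, Recht and Packard [16] found a cycle of Polyak's method on a strongly convex function. Goujaud, Taylor and Dieuleveut [13] studied such cycles systematically. Kharitenko and Scherer [14] proved that the Zames–Falb stability test [25] is exact for discrete-time systems with a gradient nonlinearity when all dimensions are allowed.

The papers [13, 14] are the closest to our Section 5. Lemma 5.2 uses two ideas found there: arranging a signal and its translates into one orbit in a larger space, and interpolating that orbit by a convex function. These works produce periodic or unstable orbits, whereas we realize arbitrary prescribed dynamics on attractors.

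#### 2.2.3 Universality in other systems

Smale [22] showed that competitive systems can contain arbitrary dynamics. Prescribing a vector field on a center manifold, as we do in Section 3, is a classical device; see Poláčik [20]. Universality through high iterates of a map appears in Turaev [24], and universality of learning in general matrix games in [6].

Tao [23] characterized the flows without rest points that embed in a frictionless potential well, the potential being allowed to be nonconvex. Some do not embed. Theorem 4.1 shows that there is no such obstruction for (iDINAM), although the force is strongly monotone.

## 3 A first-order reduction of (iDINAM)

Throughout this section we suppose that

$$\lambda\gamma^2+\gamma\beta_b<1. \tag{3.1}$$

We take $\mathcal H=\mathbb C^N$ with its real scalar product, and $f=\frac\mu2\|\cdot\|^2$. For $\omega>0$, set

$$b=\frac{\omega^2-i\gamma\omega-\mu(1+i\beta_f\omega)}{1+i\beta_b\omega}.$$

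When $\mu=0$, we have $\operatorname{Re}(1/b)=(1-\gamma\beta_b)/(\gamma^2+\omega^2)$. By (3.1) we can therefore fix small rational numbers $\omega,\mu>0$ such that

$$\operatorname{Re}(1/b)>\lambda,\qquad (\gamma+\mu\beta_f)\beta_b<1. \tag{3.2}$$

The first inequality is equivalent to $|2\lambda b-1|<1$.

For a $C^2$ vector field $V$ on $\mathcal H$, we measure the distance to the uniform rotation by

$$\delta(V)=\operatorname{Lip}(V-i\omega I)+\operatorname{Lip}(DV\cdot V+\omega^2I).$$

**Theorem 3.1** *There is $\delta_0>0$, independent of $N$, with the following property. If $V(0)=0$ and $\delta(V)\le\delta_0$, then the formula*

$$B\big(x+\beta_bV(x)\big)=-DV(x)V(x)-\gamma V(x)-\mu\big(x+\beta_fV(x)\big) \tag{3.3}$$

*defines an operator $B$ that satisfies (A2) and $B(0)=0$. Every solution of (iDINAM) then satisfies*

$$\|\dot x(t)-V(x(t))\|\le e^{-\gamma t/2}\,\|\dot x(0)-V(x(0))\|. \tag{3.4}$$

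**Proof** If $\delta_0$ is small, $\Theta=I+\beta_bV$ is a small Lipschitz perturbation of $(1+i\beta_b\omega)I$. It is therefore a diffeomorphism, with $\operatorname{Lip}(\Theta^{-1})\le2$.

Let $R(x)$ denote the right side of (3.3). By the definition of $b$, we have $\operatorname{Lip}(R-b\Theta)\le C\delta(V)$. Hence $B=R\circ\Theta^{-1}$ satisfies $\operatorname{Lip}(B-bI)\le C\delta(V)$. For small $\delta_0$ this gives $\operatorname{Lip}(2\lambda B-I)<1$, and (A2) follows.

Put $e=\dot x-V(x)$. From (iDINAM) and (3.3),

$$\dot e=-(\gamma+\mu\beta_f)e-DV(x)e-\big(B(\Theta(x)+\beta_be)-B(\Theta(x))\big).$$

The operator $B$ is monotone and multiplication by $i\omega$ is skew. Thus $\langle\dot e,e\rangle\le-(\gamma-\delta_0)\|e\|^2$, and it suffices to require $\delta_0\le\gamma/2$. ∎

In particular, the graph of $V$ is invariant, and on it (iDINAM) reduces to $\dot x=V(x)$.

## 4 Asymptotic behavior of (iDINAM)

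### 4.1 Preliminary results

We first show that a vector field close to a rotation can contain any flow without rest points.

**Lemma 4.1** *Let $X$ be a smooth, nowhere vanishing vector field on a closed manifold $\mathcal M$, and let $\eta>0$. There exist $N$, $\varepsilon>0$, a smooth embedding $\iota:\mathcal M\to\mathbb C^N\setminus\{0\}$ and a smooth vector field $V$ on $\mathbb C^N$ such that*

$$V\circ\iota=d\iota(\varepsilon X),\qquad\delta(V)\le\eta,$$

*and $V(x)=(i\omega-\varepsilon)x$ near the origin and outside a compact set.*

**Proof** **The embedding.** Cover $\mathcal M$ by finitely many flow boxes, each with positive coordinates $t_1,\dots,t_d$ satisfying $Xt_1=1$. In each box choose a smooth compactly supported function $\chi\ge0$, in such a way that the sets $\{\chi>0\}$ cover $\mathcal M$.

List all the functions $\chi$ and $\chi\sqrt{t_l}$ as $a_1,\dots,a_N$. Then $a=(a_j)$ never vanishes, and $s=(a_j^2):\mathcal M\to\mathbb R^N$ is an embedding. Let $\tau_j$ be the coordinate $t_1$ of the box to which $a_j$ belongs, and set

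$$\iota_j=a_je^{i\omega\tau_j/\varepsilon}.$$

This map is an embedding, since $(|\iota_j|^2)=s$. It satisfies

$$\varepsilon X\iota_j=i\omega\iota_j+\varepsilon(Xa_j)e^{i\omega\tau_j/\varepsilon}. \tag{4.1}$$

**The vector field.** For $\kappa>0$, write $Xa_j=d_ja_j+r_j$, where

$$d_j=\frac{a_jXa_j}{a_j^2+\kappa},\qquad r_j=\frac{\kappa\,Xa_j}{a_j^2+\kappa}.$$

Since $a_j\ge0$, the function $Xa_j$ vanishes wherever $a_j$ does. By Dini's theorem, $\|r\|_\infty\to0$ as $\kappa\downarrow0$.

Let $\mathcal Z=\{x:(|x_j|^2)\in s(\mathcal M)\}$. This compact set does not contain $0$. A smooth retraction onto $s(\mathcal M)$ gives a map $x\mapsto p(x)\in\mathcal M$ that depends only on the moduli $|x_j|$ and satisfies $p\circ\iota=\mathrm{id}$. It is defined, with bounded derivatives, on a fixed bounded neighborhood of $\mathcal Z$ that stays away from $0$. On this neighborhood set

$$F^\sharp_j(x)=d_jx_j+r_je^{i\omega\tau_j/\varepsilon}\sum_k\frac{a_k}{\|a\|^2}e^{-i\omega\tau_k/\varepsilon}x_k,$$

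all coefficients being evaluated at $p(x)$. Then $F_j^\sharp\circ\iota=(Xa_j)e^{i\omega\tau_j/\varepsilon}$.

On $\mathcal Z$ we have $|d_jx_j|\le\|Xa_j\|_\infty$. Choose a smooth cutoff $\sigma$ that depends only on the moduli, equals $1$ on $\mathcal Z$, and is supported where $|d_jx_j|\le1+\|Xa_j\|_\infty$ for all $j$. It depends on $\kappa$ but not on $\varepsilon$. Define

$$F(x)=\sigma F^\sharp(x)-(1-\sigma)x,\qquad V=i\omega I+\varepsilon F.$$

By (4.1), $V\circ\iota=d\iota(\varepsilon X)$.

**Estimates.** On the support of $\sigma$ we have $\|F\|\le C$, with $C$ independent of $\kappa$ and $\varepsilon$. The oscillating exponentials occur only in terms that carry a factor $r_j$. Separating the terms in which every derivative falls on an exponential, we obtain

$$\varepsilon\|DF\|_\infty+\varepsilon^2\|D^2F\|_\infty\le C\|r\|_\infty+C_\kappa\varepsilon. \tag{4.2}$$

Moreover $F(e^{i\theta}x)=e^{i\theta}F(x)$, so that $DF(x)(ix)=iF(x)$. Consequently

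$$DV\cdot V+\omega^2I=2i\omega\varepsilon F+\varepsilon^2DF\cdot F.$$

Since $D^2F=0$ off the support of $\sigma$, the quantity $\delta(V)$ tends to zero with the right side of (4.2). Choose first $\kappa$ and then $\varepsilon$ small. ∎

An invariant manifold can be made attracting at a comparable cost. For a compact submanifold $\mathcal N$ and a point $x$ near it, let $\nu(x)$ be $x$ minus its nearest point in $\mathcal N$.

**Lemma 4.2** *Let $0<\eta\le1$, let $V$ be smooth with $\delta(V)\le\eta$, and let $\mathcal N$ be a closed manifold invariant under $V$. There is a smooth field $V'$, equal to $V$ on $\mathcal N$ and outside an arbitrarily small neighborhood of $\mathcal N$, such that*

$$\delta(V')\le C\eta,\qquad \langle V'(x),\nu(x)\rangle\le-\eta\|\nu(x)\|^2\quad\text{near }\mathcal N.$$

*The constant $C$ depends only on $\omega$.*

**Proof** On $\mathcal N$, the derivative $D\nu$ is the normal projector $\Pi$. The map $q=D\nu\cdot V$ vanishes on $\mathcal N$, and there $Dq=\dot\Pi+\Pi\,DV$, where the dot denotes differentiation along the flow.

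The linearized flow preserves tangent vectors, so $\dot\Pi h=-\Pi\,DVh$ for every tangent vector $h$. Since $\dot\Pi$ is symmetric and exchanges the tangent and normal spaces, $\|\dot\Pi\|\le\|DV\|\le\omega+1$. In a tube of small enough radius $w$ we therefore have

$$\|D\nu\|+\|Dq\|\le C,\qquad\|q\|\le Cw,\qquad w\big(\|D^2\nu\|+\|D^2V\|\big)\le1.$$

Let $\sigma$ be a fixed cutoff, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty[$. Set

$$h_w(v)=\sigma(\|v\|^2/w^2)\,v,\qquad W=-2\eta\,h_w\circ\nu,\qquad V'=V+W.$$

Then $\|D^lW\|\le C\eta w^{1-l}$ for $l=0,1,2$. It follows that each of the maps

$$W,\qquad DV\cdot W,\qquad DW\cdot W,\qquad DW\cdot V=-2\eta\,Dh_w(\nu)\,q$$

has derivative bounded by $C\eta$. This proves $\delta(V')\le C\eta$.

Finally, $V(x-\nu)$ is tangent to $\mathcal N$, so $\langle V(x),\nu\rangle=\langle V(x)-V(x-\nu),\nu\rangle\le\eta\|\nu\|^2$. Since $W=-2\eta\nu$ near $\mathcal N$, the second claim follows. ∎

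### 4.2 Main result

**Theorem 4.1** *Assume (A3).*

**(i)** *Suppose that $\lambda\gamma^2+\gamma\beta_b<1$. Let $X$ be a smooth, nowhere vanishing vector field on a closed manifold $\mathcal M$. Then there exist a finite-dimensional space $\mathcal H$, a quadratic function $f$ and a $C^\infty$ operator $B$ satisfying (A1)–(A2), a number $\varepsilon>0$, and a smooth embedding $\Xi:\mathcal M\to\mathcal H\times\mathcal H$, such that:*

- *$\Xi$ carries the flow of $\varepsilon X$ to the flow of (iDINAM);*
- *$\Xi(\mathcal M)$ is an attractor;*
- *the rest point is also an attractor, and all trajectories are bounded for $t\ge0$.*

**(ii)** *Suppose that $\lambda\gamma^2+\gamma\beta_b\ge1$. Under (A1)–(A2), every nonempty compact invariant set of (iDINAM) contains the rest point. In particular, no flow without rest points on a closed manifold can be embedded.*

**Proof** **Construction.** Apply Lemma 4.1, and then Lemma 4.2 to $\mathcal N=\iota(\mathcal M)$, with $\eta$ so small that $\delta(V')\le\delta_0$. Let $B$ be associated with $V'$ by Theorem 3.1, and put $\Xi=(\iota,V'\circ\iota)$. The first assertion of (i) follows.

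Every trajectory satisfies $\dot x=V'(x)+e$, where $\|e(t)\|\le e^{-\gamma t/2}\|e(0)\|$. Near $\mathcal N$,

$$\frac{d}{dt}\frac12\|\nu(x)\|^2=\langle\nu(x),\dot x\rangle\le-\eta\|\nu(x)\|^2+\|\nu(x)\|\,\|e\|.$$

Hence $\Xi(\mathcal M)$ is an attractor. Near the origin and outside a ball, $\dot x=(i\omega-\varepsilon)x+e$. This gives the last assertion of (i).

**Necessity.** Translate the solution of (2.1) to the origin, and let $m>0$ be the modulus of strong convexity of $f$. Take a trajectory in the compact invariant set, and put

$$y=x+\beta_f\dot x,\quad z=x+\beta_b\dot x,\quad u=\nabla f(y)-\nabla f(0),\quad w=B(z)-B(0).$$

These functions are bounded and Lipschitz continuous in $t$, and so are $\ddot x$, $\dot y$ and $\dot z$. With $U=u+\beta_f\dot u$ and $W=w+\beta_f\dot w$, we have almost everywhere

$$\ddot y+\gamma\dot y+U+W=0. \tag{4.3}$$

Write $[\varphi]$ for the limit of the mean of $\varphi$ over $[0,T_j]$, along a sequence $T_j\to\infty$ for which the finitely many means used below converge. The derivative of a bounded Lipschitz function has mean zero. In particular $[\langle u,\dot y\rangle]=0$.

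Let $c=\beta_b+2\lambda\gamma$. Monotonicity of $\nabla f$ gives $\langle\dot u,\dot y\rangle\ge0$, and so

$$[\langle U,y+c\dot y\rangle]=[\langle u,y\rangle]+c\beta_f[\langle\dot u,\dot y\rangle]\ge m[\|y\|^2].$$

Cocoercivity gives $\langle\dot w,\dot z\rangle\ge\lambda\|\dot w\|^2$. Since $y+\beta_b\dot y=z+\beta_f\dot z$, we get

$$[\langle W,y+\beta_b\dot y\rangle]=[\langle w,z\rangle]+\beta_f^2[\langle\dot w,\dot z\rangle]\ge\lambda[\|W\|^2].$$

Multiplying (4.3) by $y+c\dot y$ and taking means yields

$$(\lambda\gamma^2+\gamma\beta_b-1)[\|\dot y\|^2]+\lambda[\|W+\gamma\dot y\|^2]+m[\|y\|^2]\le0.$$

Thus $[\|x\|^2]\le[\|y\|^2]=0$, and then $[\|\dot x\|^2]=-[\langle x,\ddot x\rangle]=0$. The rest point therefore lies in the closure of the trajectory. ∎

**Remark 4.1** Taking for $X$ the geodesic flow of a closed hyperbolic surface gives a mixing attractor with positive entropy. Some restriction on the zeros of $X$ is unavoidable, because (iDINAM) has only one rest point. The construction also works with $\mu=0$. It thus applies to $\ddot x+\gamma\dot x+B(x)=0$ whenever $\lambda\gamma^2<1$.

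### 4.3 Undecidability of convergence

We use Minsky's theorem [19]: there is a two-counter machine for which the set of integers $n$ such that the machine halts from the counter values $(n,0)$ is not recursive. Each instruction either increments a counter, or tests it for zero and decrements it if it is positive. The simulation below combines Bennett's recording of the history [8] with a clock in the manner of Branicky [9].

**Theorem 4.2** *Assume (A3) and $\lambda\gamma^2+\gamma\beta_b<1$. On $\mathcal H=\mathbb R^{22}$ there exist a quadratic function $f$ and a semialgebraic $C^1$ operator $B$, satisfying (A1)–(A2), such that the set of rational initial data whose trajectory converges is not recursive. If $\gamma,\beta_f,\beta_b$ are rational, the graph of $B$ is defined by polynomials with rational coefficients.*

**Proof** All cutoffs in this proof are $C^2$ and piecewise polynomial with rational data.

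**The machine as a map.** Number the states $1,\dots,Q$. State $1$ is initial, and state $Q\ge2$ is the halting state, which loops to itself. Encode a configuration $(q,n_1,n_2)$ by $\alpha=(q,2^{-n_1},2^{-n_2},h)$, where $h\in[0,1]$ records the history. Such points lie in

$$\{1,\dots,Q\}\times\big([0,\tfrac12]\cup\{1\}\big)^2\times[0,1].$$

This set is a union of $4Q$ disjoint compact boxes $D_1,\dots,D_{4Q}$. On $D_l$, one step of the machine translates the first coordinate and multiplies each of the next two by $\frac12$, $1$ or $2$. Complete this step by $h\mapsto(h+2l)/(8Q+1)$.

We obtain invertible affine maps whose images of the boxes $D_l$ are disjoint. Using cutoffs, we get semialgebraic $C^2$ maps $g,\tilde g:\mathbb R^4\to\mathbb R^4$ such that $g$ performs one step, and $\tilde g\circ g=\mathrm{id}$ on the boxes.

**The map as a flow.** For $c\in\mathbb R^2$ and $l=1,\dots,4$, let $\phi_l(c)$ equal $12|c_1c_2|^3$ in the $l$-th quadrant and $0$ elsewhere. Each $\phi_l$ is $C^2$ and has integral $1$ over the unit circle. For $s=(\alpha,\alpha',c)\in\mathbb R^{10}$, define $\dot s=Z(s)$ by

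$$\dot\alpha=-\phi_2(c)\,\tilde g(\alpha')+\phi_3(c)\,\alpha',\qquad \dot\alpha'=\phi_1(c)\,g(\alpha)-\phi_4(c)\,\alpha,\qquad\dot c=(-c_2,c_1).$$

Starting from $c=(1,0)$, the four quarter turns act on $(\alpha,\alpha')$ as

$$(\alpha,0)\to(\alpha,g(\alpha))\to(0,g(\alpha))\to(g(\alpha),g(\alpha))\to(g(\alpha),0).$$

Let $s^n$ be the point with $\alpha=(1,2^{-n},1,0)$, $\alpha'=0$ and $c=(1,0)$. Its forward orbit stays in $[-Q,Q]^{10}$. It meets the region $\alpha_1>Q-1$ if and only if the machine halts on $n$.

**The flow inside (iDINAM).** For $x=(x_0,\dots,x_{10})\in\mathbb C^{11}$, put $s_j=|x_j|-Q-2$ for $j\ge1$, and

$$\theta=(2-|x_0|)_+^3+(\alpha_1-Q+1)_+^3.$$

Let $\sigma$ be a cutoff in the variables $(|x_0|,s)$, with values in $[0,1]$. We take it equal to $1$ on $\{2\}\times[-Q,Q]^{10}$ and supported in $[1,3]\times[-Q-1,Q+1]^{10}$. Define

$$F_0=-(\sigma\theta+1-\sigma)x_0,\qquad F_j=\sigma Z_j(s)\frac{x_j}{|x_j|}-(1-\sigma)x_j\quad(j\ge1).$$

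The field $F$ is semialgebraic and $C^2$, and equals $-x$ near the origin and outside a compact set. Thus $V=i\omega I+\varepsilon F$ satisfies $\delta(V)\le\delta_0$ for a small rational $\varepsilon>0$. Formula (3.3) gives an operator $B$ of the stated kind.

Start from $x_0=2$, $x_j=Q+2+s^n_j$ and $\dot x=V(x)$. These data are rational and computable from $n$, and the trajectory solves $\dot x=V(x)$.

If the machine does not halt, then $s$ follows the flow of $\varepsilon Z$ and $x_0(t)=2e^{i\omega t}$. The trajectory does not converge.

Suppose that the machine halts. The function $|x_0|$ is nonincreasing. It cannot remain equal to $2$, for then $\sigma=1$ and $\theta=0$ at all times, while $s$ would follow $\varepsilon Z$ into the region $\alpha_1>Q-1$. Once $|x_0|<2$, the coefficient $\sigma\theta+1-\sigma$ is bounded below by a positive constant. Hence $|x_0|<1$ from some time on. From that time $F(x)=-x$, and $x(t)\to0$. ∎

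### 4.4 Comparison with explicit Newton-type damping

Let $f=\frac\mu2\|\cdot\|^2$ and $B\in C^1$. If $x$ solves (iDINAM), then $z=x+\beta_b\dot x$ solves the system of [1],

$$\ddot z+\gamma\dot z+\nabla f(z)+B(z)+\beta_f\nabla^2f(z)\dot z+\beta_bB'(z)\dot z=0. \tag{DINAM}$$

Moreover,

$$\dot z=\big(1-(\gamma+\mu\beta_f)\beta_b+\mu\beta_b^2\big)\dot x-\beta_b\big(\mu z+B(z)\big).$$

By (3.2), the map $(x,\dot x)\mapsto(z,\dot z)$ is a diffeomorphism. Theorem 4.1(i) therefore holds for (DINAM) as well.

## 5 Inertial splitting algorithms

### 5.1 A dichotomy

The usual ways of accessing $f$ and $B$ can be expressed through nonexpansive maps $N_1$ and $N_2$, where $N_1$ is a gradient:

| Oracle | Representation |
|---|---|
| gradient of a $\mu$-strongly convex, $L$-smooth $f$ | $\nabla f=\frac{L+\mu}2I+\frac{L-\mu}2N_1$ |
| proximal map of a convex $f$ | $\operatorname{prox}_{hf}=\frac12(I+N_1)$ |
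| value of a $\lambda$-cocoercive $B$ | $B=\frac1{2\lambda}(I+N_2)$ |
| resolvent of a maximally monotone $B$ | $(I+hB)^{-1}=\frac12(I+N_2)$ |

An algorithm with constant scalar coefficients that stores $n$ vectors and calls each oracle once per iteration then takes the form, familiar from [16],

$$\xi_{k+1}=\mathsf A\xi_k+\mathsf Eu_k,\qquad y_k=\mathsf C\xi_k+\mathsf Du_k,\qquad u_k=\big(N_1(y_k^1),N_2(y_k^2)\big). \tag{5.1}$$

Here $\xi_k\in\mathcal H^n$ and the matrices are real. The $2\times2$ matrix $\mathsf D$ is strictly upper or strictly lower triangular, so that the calls can be made in sequence.

An *instance* consists of a Hilbert space $\mathcal H$ and a pair $N=(N_1,N_2)$ of maps of $\mathcal H$ such that $N_1$ is a gradient, $N_i(0)=0$ and $\operatorname{Lip}N_i<1$. The strict inequality places the problem in the interior of its class. The condition $N_i(0)=0$ amounts to translating a fixed point of the algorithm to the origin. We speak of a *$\rho$-instance* when $\operatorname{Lip}N_i\le\rho$ for $i=1,2$, and we write $\mathcal T$ for the map $\xi_k\mapsto\xi_{k+1}$.

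Consider the transfer matrix

$$G(z)=\mathsf D+\mathsf C(zI-\mathsf A)^{-1}\mathsf E=\sum_{t\ge0}g(t)z^{-t}.$$

We make two hypotheses on the coefficients.

- **(H1)** The spectral radius of $\mathsf A$ is less than $1$.
- **(H2)** The entries $G_{12}$ and $G_{21}$ have no zero on the unit circle.

The first says that the algorithm converges on the scalar instance $N_1=N_2=0$. The second says that each oracle influences the queries made to the other at every frequency.

**Theorem 5.1** *Under (H1)–(H2), exactly one of the following statements holds.*

**(i)** *(linear convergence) For every $\rho<1$ there are $C>0$ and $q<1$ such that $\|\xi_k\|\le Cq^k\|\xi_0\|$ for every $\rho$-instance, in every Hilbert space, and every $\xi_0$.*

**(ii)** *(universality) Let $\Phi$ be any smooth diffeomorphism of a closed manifold $\mathcal M$, and let $\ell\ge1$ be an integer. There exist a finite-dimensional instance of class $C^\ell$, an integer $P\ge1$ and a $C^\ell$ embedding $\Xi:\mathcal M\to\mathcal H^n$ such that*

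$$\mathcal T^P\circ\Xi=\Xi\circ\Phi.$$

*Both $\Xi(\mathcal M)$ and the origin are attractors of $\mathcal T^P$.*

When (i) fails, we first construct cycles of every large period. Such a cycle serves as a clock: near it, fixed operators can act on additional coordinates as time-dependent ones. These additional coordinates then store a point of $\mathcal M$ and apply $\Phi$ to it once per period.

### 5.2 Preliminary results

Let $S$ be the shift $(Sy)_k=y_{k+1}$ on square-summable sequences indexed by $\mathbb Z$. By (H1), $g(t)$ decays geometrically. The first lemma is the homotopy argument of Megretski and Rantzer [18].

**Lemma 5.1** *If (i) fails, there is $\rho\in\,]0,1[$ with the following property. For every $\varepsilon>0$ there are a $\rho$-instance and $y\in\ell^2(\mathbb Z;\mathcal H)^2$ such that $u=N(y)$ is nonzero and*

$$\|y-G(S)u\|\le\varepsilon\|u\|.$$

**Proof** Let $\rho\in\,]0,1[$ be a value for which (i) fails. Suppose that, for some $c>0$,

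$$\|y-G(S)N(y)\|\ge c\|y\| \tag{5.2}$$

for all $\rho$-instances and all $y\in\ell^2$.

Fix a $\rho$-instance and $s\in[0,1]$. For a sequence $e$ supported on $k\ge0$, the equation $y=sG(S)N(y)+e$ has a unique solution supported on $k\ge0$, computed recursively. Call $s$ *good* if $e\in\ell^2$ always implies $y\in\ell^2$. The value $0$ is good.

Write $\|\cdot\|_K$ for the $\ell^2$ norm on $[0,K]$. If $s$ is good, (5.2) and truncation of $e$ give $c\|y\|_K\le\|e\|_K$ for every $e$. A solution for another value $s'$ is a solution for $s$ with a modified $e$, so it satisfies

$$c\|y\|_K\le\|e\|+|s'-s|\,\|g\|_{\ell^1}\|y\|_K.$$

Hence $s'$ is good when $|s'-s|\,\|g\|_{\ell^1}\le c/2$. After finitely many steps, $1$ is good.

Taking $e_k=\mathsf C\mathsf A^k\xi_0$, we obtain $\sum_k\|\xi_k\|^2\le C\|\xi_0\|^2$, uniformly over $\rho$-instances. The tails $W_k=\sum_{j\ge k}\|\xi_j\|^2$ therefore satisfy $W_k\le C(W_k-W_{k+1})$ and decay geometrically. This contradicts the choice of $\rho$.

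So (5.2) fails for every $c>0$. For a sequence violating it with $c\le\frac12$, we have $0<\|y\|\le2\|g\|_{\ell^1}\|u\|$. The conclusion follows. ∎

From now until the end of the proof of Theorem 5.1, we assume that (i) fails. We fix $\rho$ as in Lemma 5.1, and numbers $\rho<\rho_1<\dots<\rho_5<1$.

**Lemma 5.2 (clock)** *For every sufficiently large $P$, some finite-dimensional $\rho_1$-instance has a $P$-periodic orbit such that, for $i=1,2$, the queries $y^i_0,\dots,y^i_{P-1}$ are distinct and nonzero.*

**Proof** Let $M$ be a large integer and let $P\ge4M$. The constants $C$ below do not depend on $M$ or $P$. Take $y,u$ from Lemma 5.1 with $\varepsilon=M^{-2}$, and put $e=y-G(S)u$ and $\mathcal K=\ell^2(\mathbb Z;\mathcal H)$.

**Inequalities between translates.** For $i=1,2$ and $\tau\in\mathbb Z$,

$$\|u^i\|\le\rho\|y^i\|,\qquad\|(S^\tau-I)u^i\|\le\rho\|(S^\tau-I)y^i\|. \tag{5.3}$$

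The map $\frac12(I+N_1/\rho)$ is the $1$-Lipschitz gradient of a convex function $\varphi$ with $0\le\varphi\le\frac12\|\cdot\|^2$. Put $p=\frac12(y^1+u^1/\rho)$. Sum over $k$ the inequality

$$\varphi(y^1_k)\ge\varphi(y^1_{k+\tau})+\langle p_{k+\tau},y^1_k-y^1_{k+\tau}\rangle+\tfrac12\|p_k-p_{k+\tau}\|^2 .$$

Together with the cocoercivity of $\nabla\varphi$, this gives the Zames–Falb inequalities

$$\langle y^1-p,S^\tau p\rangle\le\langle y^1-p,p\rangle,\qquad 0\le\langle y^1-p,p\rangle. \tag{5.4}$$

**Periodization.** Fix a smooth nonzero function $\bar\chi\ge0$ supported in $]0,1[$. Let $\chi\in\ell^2(\mathbb Z)$ be the sequence $(\bar\chi(j/M))_j$, normalized so that $\|\chi\|=1$. Put $\chi'=S^{-1}\chi-\chi$ and $m_\tau=\min(1,|\tau|/M)$. Then

$$\|\chi'\|\le\frac CM,\qquad\|(S^\tau-I)\chi'\|\le\frac{Cm_\tau}M,\qquad\|(S^\tau-I)\chi\|\ge\frac{m_\tau}2. \tag{5.5}$$

The first two bounds follow from smoothness. For the third, note that $S^{l\tau}\chi\perp\chi$ when $l=\lceil M/|\tau|\rceil$, and use the triangle inequality.

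Let $\Sigma$ be the cyclic shift on $\ell^2(\mathbb Z/P\mathbb Z;\mathcal K)$. For a real sequence $\psi$ supported in $[0,M]$ and $x\in\mathcal K$, define $(J_\psi x)_j=\psi_jS^jx$ for $0\le j<P$. Write $J=J_\chi$. For $|\tau|\le P/2$ no overlap is created by periodization, and so

$$\langle J_\psi x,\Sigma^\tau J_\psi x'\rangle=\langle\psi,S^\tau\psi\rangle\,\langle x,S^\tau x'\rangle. \tag{5.6}$$

These are the scalar products of the tensors $\psi\otimes x$ and $S^\tau\psi\otimes S^\tau x'$. Hence

$$\|(\Sigma^\tau-I)J_\psi x\|\le\|(S^\tau-I)\psi\|\,\|x\|+\|\psi\|\,\|(S^\tau-I)x\|.$$

With $c_\tau=\langle\chi,S^\tau\chi\rangle\in[0,1]$, we also have

$$\|(\Sigma^\tau-I)Jx\|^2=2(1-c_\tau)\|x\|^2+c_\tau\|(S^\tau-I)x\|^2. \tag{5.7}$$

The right side of (5.7) is at least $\frac14m_\tau^2\|x\|^2$, and at least $\frac12\|(S^\tau-I)x\|^2$.

Let $\Delta$ denote either $I$ or $\Sigma^\tau-I$ with $0<|\tau|\le P/2$. These estimates and (5.5) give

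$$\|\Delta Jx\|\ge\frac{\|x\|}{2M},\qquad\|\Delta J_{\chi'}S^sx\|\le\frac CM\|\Delta Jx\|\quad(s\in\mathbb Z). \tag{5.8}$$

Since $\Sigma^{-1}J-JS^{-1}=J_{\chi'}S^{-1}$, telescoping yields

$$\|\Delta(\Sigma^{-t}J-JS^{-t})x\|\le\frac{Ct}M\|\Delta Jx\|.$$

Set $Y=Jy$, $U=Ju$ and $E=Y-G(\Sigma)U$. Then $E=Je+(JG(S)-G(\Sigma)J)u$. Using $\sum_tt\|g(t)\|<\infty$, the bound $\|e\|\le M^{-2}\|u\|$ and (5.8), we obtain

$$\|\Delta E\|\le\frac CM\|\Delta U\|. \tag{5.9}$$

**Removing the error.** By (5.3) and (5.7), $\|\Delta U^i\|\le\rho\|\Delta Y^i\|$. By (H2), the operators $G_{12}(\Sigma)$ and $G_{21}(\Sigma)$ have inverses bounded independently of $P$, and these commute with $\Delta$. For $M$ large, the two rows of $Y=G(\Sigma)U+E$ thus give

$$0<\|\Delta U\|\le C\|\Delta Y^i\|,\qquad i=1,2. \tag{5.10}$$

We keep $Y^1$ and $U^1$, and charge the whole error to the nonpotential oracle:

$$\tilde U^2=U^2+G_{12}(\Sigma)^{-1}E^1,\qquad\tilde Y^2=Y^2-E^2+G_{22}(\Sigma)G_{12}(\Sigma)^{-1}E^1.$$

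Now $(Y^1,\tilde Y^2)=G(\Sigma)(U^1,\tilde U^2)$ holds exactly. If $M$ is large enough, (5.9) and (5.10) give

$$\Delta\tilde Y^2\ne0,\qquad\|\Delta\tilde U^2\|\le\rho_1\|\Delta\tilde Y^2\|. \tag{5.11}$$

**Interpolation.** Put

$$\bar y_k=\Sigma^k(Y^1,\tilde Y^2),\qquad \bar u_k=\Sigma^k(U^1,\tilde U^2),\qquad \bar\xi_k=\sum_{t\ge1}\mathsf A^{t-1}\mathsf E\bar u_{k-t}.$$

These $P$-periodic sequences satisfy the two linear equations of (5.1). Their components span a finite-dimensional space, to which we restrict. By (5.10) and (5.11), the queries to each oracle are distinct and nonzero.

By (5.11) and Kirszbraun's extension theorem, there is a $\rho_1$-Lipschitz map $\bar N_2$ with $\bar N_2(0)=0$ and $\bar N_2(\bar y^2_k)=\bar u^2_k$.

Let $\bar p_k=\Sigma^kJp=\frac12(\bar y_k^1+\bar u_k^1/\rho)$, and let $\Omega$ be the convex hull of $0,\bar p_0,\dots,\bar p_{P-1}$. By (5.4), (5.6) and $0\le c_\tau\le1$, we have $\langle\bar y^1_k-\bar p_k,v-\bar p_k\rangle\le0$ for every $v\in\Omega$. Hence $\operatorname{proj}_\Omega\bar y^1_k=\bar p_k$. The map $\bar N_1=\rho(2\operatorname{proj}_\Omega-I)$ is a $\rho$-Lipschitz gradient. It vanishes at $0$ and sends $\bar y^1_k$ to $\bar u^1_k$. ∎

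We next replace the oracles in (5.1) by time-dependent linear rules with an external input $d_k$:

$$u^i_k=H^i_ky^i_k+d^i_k,\qquad H^1_k\ \text{symmetric}. \tag{5.12}$$

We call the matrices $H^i_k$ *gains*.

**Lemma 5.3 (amplifier)** *For arbitrarily large $\Lambda$ there exist a Euclidean space $\mathcal E$, unit vectors $v,w\in\mathcal E$, an integer $T\ge1$ and gains $H_0,\dots,H_T$ of norm at most $\rho_3$, with the following property. If $\xi_0=0$ and the only input is $d_0^2=v$, then $\langle w,y^2_T\rangle=\Lambda$.*

**Proof** Take one periodic orbit $(\bar y_k,\bar u_k)$ from Lemma 5.2. For $r>1$, set $u_k=r^k\bar u_k$ and $y_k=\sum_{t\ge0}g(t)u_{k-t}$. As $r\downarrow1$, the vectors $r^{-k}y_k$ tend to $\bar y_k$, uniformly in $k$. Fix $r>1$ such that $y_k^i\ne0$ and $\|u^i_k\|\le\rho_2\|y^i_k\|$ for all $i,k$.

For $k\ge1$, choose a symmetric $H^i_k$ of norm at most $\rho_2$ with $H^i_ky^i_k=u^i_k$. A multiple of a reflection or of the identity will do. For $k\le0$, take $H_k=0$ and regard $u_k$ as an external input.

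These inputs have summable norms, whereas $\|y^2_k\|\to\infty$. By superposition, the responses of $y^2$ at positive times to single unit inputs at nonpositive times are unbounded. If this is so for inputs to the second oracle, a shift of time ends the proof.

Otherwise, after a shift of time, arbitrarily large responses come from an input $d^1_0=v$. By (H2) there is $t_0\ge0$ with $g_{12}(t_0)\ne0$. Add to the space an orthogonal unit vector $v'$, on which all gains vanish. Take zero gains before time $0$, and add $(\rho_3-\rho_2)(vv'^{\top}+v'v^{\top})$ to $H^1_0$.

The input $d^2_{-t_0}=v'$ now gives $\langle v',y_0^1\rangle=g_{12}(t_0)$. In the original space it therefore acts as the input $d_0^1=(\rho_3-\rho_2)g_{12}(t_0)v$. This factor is fixed and nonzero, so the responses are again unbounded. ∎

The last lemma lets us prescribe derivatives at finitely many points, in the spirit of Franks' lemma [11].

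**Lemma 5.4** *Let $N$ be a $\rho_4$-Lipschitz map of a Euclidean space, let $(y_k)$ be finitely many distinct points, and let $H_k$ be matrices of norm at most $\rho_4$. There is a $C^\infty$ and $\rho_5$-Lipschitz map that equals $N(y_k)+H_k(y-y_k)$ near each $y_k$. It can be chosen to be a gradient if $N$ is a gradient and the $H_k$ are symmetric.*

**Proof** We work in disjoint balls around the $y_k$. Consider one of them, translated so that $y_k=0$. Given $\eta>0$, a slowly varying function of $\log\|y\|$ provides a cutoff $\sigma$ with values in $[0,1]$, equal to $1$ near $0$ and supported in the ball, such that

$$\|y\|\,\|\nabla\sigma\|\le\eta,\qquad\|y\|^2\|\nabla^2\sigma\|\le\eta.$$

Let $A(y)=N(0)+H_ky$, so that $\|A(y)-N(y)\|\le2\|y\|$. Almost everywhere, the derivative of $(1-\sigma)N+\sigma A$ is within $2\eta$ of $(1-\sigma)DN+\sigma H_k$.

In the gradient case, apply the same interpolation to the potentials of $N$ and $A$ that vanish at $0$. They differ by at most $\|y\|^2$, so the error in the Hessian is at most $5\eta$.

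Choose $5\eta\le\rho_5-\rho_4$. Finally, convolve with an even mollifier of small support. This preserves the Lipschitz bound, the gradient property, and the affine expressions on smaller balls. ∎

### 5.3 Proof of Theorem 5.1

The two alternatives exclude each other. Assuming that (i) fails, we prove (ii). Embed $\mathcal M$ in $\mathbb R^m\setminus\{0\}$. Fix an amplifier from Lemma 5.3 with $2/\Lambda\le\rho_4-\rho_3$. Let $R\ge2$ be large, and set $P=RT$. The constants $C$ below do not depend on $R$.

**A linear memory.** Take $R$ copies of $\mathcal E$, numbered $0,\dots,R-1$, which we call registers. We equip their sum with $P$-periodic gains as follows.

- Register $j$ uses $H_0,\dots,H_T$ at the times $jT,\dots,(j+1)T$ modulo $P$, and zero gains at all other times.
- For $j\ge1$, at time $jT$ modulo $P$, register $j$ receives the input $d^2=\frac2\Lambda\langle w,y^2\rangle v$, where $y^2$ is the query of register $j-1$.

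The second rule is an off-diagonal block in the gain of the nonpotential oracle. The gains of the potential oracle remain symmetric, and all gains have norm at most $\rho_4$.

Put $K=2^{R-1}\Lambda$. At time $lP$, give register $0$ the external input $d^2=K^{-1}\alpha_lv$, and read the number $a_l=\langle w,y^2\rangle$ in register $R-1$. If $\zeta_l$ is the state of all the registers at time $lP$, then

$$\zeta_{l+1}=\mathsf F\zeta_l+\mathsf b\alpha_l,\qquad a_l=\mathsf c\zeta_l \tag{5.13}$$

for some linear maps $\mathsf F,\mathsf b,\mathsf c$.

Between two periods of activity, the state of a register is multiplied by $\mathsf A^{P-T-1}$. The maps describing a period of activity do not depend on $R$. By (H1), there are thus numbers $\varepsilon_R>0$, decaying geometrically in $R$, with two properties:

- the period map of a single register has spectral radius at most $\varepsilon_R$;
- a unit input to a register gives the reading $\Lambda$ at the end of the current period of activity, and a reading of modulus at most $\Lambda\varepsilon_R^r$ after $r$ more periods.

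The matrix $\mathsf F$ is block triangular, so its spectral radius is at most $\varepsilon_R$. The response of the chain is the convolution of the $R$ individual responses. Therefore

$$\mathsf c\mathsf b=1,\qquad|\mathsf c\mathsf F^r\mathsf b|\le\binom{R+r-1}{r}\varepsilon_R^r\le(R\varepsilon_R)^r.$$

Now take $m$ independent copies of this system, so that $\alpha_l,a_l\in\mathbb R^m$. Put $\vartheta=2R\varepsilon_R$, which tends to $0$ as $R\to\infty$. Define the norm

$$\|\zeta\|_*=\sum_{r\ge0}\vartheta^{-r}\big(\|\mathsf c\mathsf F^r\zeta\|+\kappa\|\mathsf F^r\zeta\|\big).$$

For $\kappa>0$ small enough,

$$\|\mathsf F\zeta\|_*\le\vartheta\|\zeta\|_*,\qquad\|\mathsf c\zeta\|\le\|\zeta\|_*,\qquad\|\mathsf b\alpha\|_*\le3\|\alpha\|,\qquad\mathsf c\mathsf b=I. \tag{5.14}$$

**Exact realization of $\Phi$.** Let $\mathsf F'=(I-\mathsf b\mathsf c)\mathsf F$. Then $\|\mathsf F'\|_*\le4\vartheta$ and $\mathsf c\mathsf F'=0$. For $p\in\mathcal M$, define

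$$Z(p)=\sum_{r\ge0}(\mathsf F')^r\,\mathsf b\,\Phi^{-r}(p),\qquad\psi(p)=\Phi(p)-\mathsf c\mathsf FZ(p).$$

The $C^\ell$ norms of the maps $\Phi^{-r}$ grow at most geometrically. For $R$ large, the series thus converges in $C^\ell$, and the $C^\ell$ norms of $\psi$ and of $Z$ (measured in $\|\cdot\|_*$) are at most $C$. By construction,

$$\mathsf cZ(p)=p,\qquad Z(\Phi(p))=\mathsf FZ(p)+\mathsf b\psi(p). \tag{5.15}$$

In particular, $Z$ is an embedding.

Let $\pi$ be the nearest point projection onto $\mathcal M$. Let $\Psi$ be the product of $\psi\circ\pi$ with a fixed cutoff that equals $1$ near $\mathcal M$ and is supported in a tubular neighborhood avoiding $0$. Then $\|\Psi\|_\infty+\operatorname{Lip}\Psi\le C$. Close the loop in (5.13) by setting $\alpha_l=\Psi(a_l)$. By (5.15), the set $Z(\mathcal M)$ is invariant and carries the dynamics $\Phi$.

For $\zeta$ near $Z(\mathcal M)$, put $p=\pi(\mathsf c\zeta)$ and $e=\zeta-Z(p)$. After one period,

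$$\zeta^+=Z(\Phi(p))+\mathsf Fe,\qquad p^+=\pi\big(\Phi(p)+\mathsf c\mathsf Fe\big).$$

Since $\|p^+-\Phi(p)\|\le2\|\mathsf c\mathsf Fe\|$, (5.14) gives $\|e^+\|_*\le C\vartheta\|e\|_*$. Hence $Z(\mathcal M)$ is an attractor for $R$ large.

**An autonomous instance.** Fix $R$ so large that the preceding assertions hold, that Lemma 5.2 applies to $P=RT$, and that $K^{-1}(\operatorname{Lip}\Psi+1)<1-\rho_5$. Let $\bar N$ and $(\bar\xi_k,\bar y_k)$ be the instance and the periodic orbit given by that lemma. Let $\mathcal H$ be the orthogonal sum of the space of this clock and of all the registers.

For $i=1,2$, apply Lemma 5.4 to $\bar N_i\oplus0$. At the point $(\bar y^i_k,0)$, prescribe the derivative that vanishes on the clock and equals the gain of time $k$ on the registers. At the origin, prescribe the derivative $0$. We obtain a smooth $\rho_5$-instance that is affine on disjoint balls around these points.

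Let $\sigma$ be a cutoff supported in the ball around $(\bar y^2_0,0)$ and equal to $1$ on a smaller concentric ball. Let $\mathsf w:\mathcal H\to\mathbb R^m$ read the $w$-components of the last registers, and let $\mathsf v:\mathbb R^m\to\mathcal H$ write along $v$ in the first registers. Both maps have norm $1$. Add to $N_2$ the term

$$y\longmapsto\frac{\eta}{K}\,\sigma(y)\,\mathsf v\,\Psi(\mathsf wy/\eta).$$

For small $\eta>0$, its Lipschitz constant is at most $K^{-1}(\operatorname{Lip}\Psi+1)$. We therefore still have an instance, of class $C^\ell$.

Define $\Xi(p)=(\bar\xi_0,\eta Z(p))$. If $\eta$ is small, then for every state near $\Xi(\mathcal M)$ all the queries of the next $P$ iterations lie in the prescribed balls, and $\sigma=1$ at the first query to $N_2$.

Along these iterations, the deviation of the clock from $\bar\xi_k$ is multiplied by $\mathsf A$ at each step. Independently, the registers, divided by $\eta$, follow (5.13) with $\alpha_l=\Psi(a_l)$. Thus $\mathcal T^P\circ\Xi=\Xi\circ\Phi$, and $\Xi(\mathcal M)$ is an attractor. Near the origin $\mathcal T=\mathsf A$, so the origin is an attractor too. ∎

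The proof also shows that a search for cycles is a complete test of convergence.

**Corollary 5.1** *Assume (H1)–(H2). If no finite-dimensional instance has a nonconstant periodic orbit, then statement (i) of Theorem 5.1 holds.*

**Proof** This is the contrapositive of Lemma 5.2. ∎

### 5.4 The inertial proximal-gradient algorithm

The algorithm (iDINAAM-split) of [2], with step $h>0$, is

$$\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}+\gamma\frac{x_{k+1}-x_k}h+\nabla f(y_k^1)+B(z_k)=0, \tag{5.16}$$

where $y_k^1=x_k+\frac{\beta_f}h(x_k-x_{k-1})$ and $z_k=x_{k+1}+\frac{\beta_b}h(x_{k+1}-x_k)$. We consider it on the interior of the class of convex $L$-smooth functions and $\lambda$-cocoercive operators, that is,

$$\operatorname{Lip}\big(\tfrac2L\nabla f-I\big)<1,\qquad\operatorname{Lip}(2\lambda B-I)<1.$$

**Corollary 5.2** *Assume (A3) and $Lh(h+2\beta_f)\le8$. Then the dichotomy of Theorem 5.1 holds for (5.16). The algorithm is universal if, in addition,*

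$$\lambda\gamma^2+\gamma\beta_b+\tfrac12\gamma h<1.$$

**Proof** One iteration evaluates $\nabla f$ at $y_k^1$ and then the resolvent of $cB$, where $c=h(h+\beta_b)/(1+\gamma h)$. The resolvent is applied to a point $y^2_k$ that is a linear combination of $x_k$, $x_{k-1}$ and $\nabla f(y_k^1)$, and it returns $z_k$.

Put $N_1=\frac2L\nabla f-I$ and $N_2=2(\lambda+c)B\circ(I+cB)^{-1}-I$. By (2.2), the operators $B$ of our class correspond exactly to the strict contractions $N_2$. This gives the form (5.1), with $\xi_k=(x_k,x_{k-1})$.

With $a=L/2$ and $b=1/(2\lambda+c)$, the total force is $a(y^1_k+u^1_k)+b(z_k+u^2_k)$. The characteristic polynomial of $\mathsf A$ is a multiple of

$$p(z)=(z-1)^2+\gamma hz(z-1)+ah\big(hz+\beta_f(z-1)\big)+bhz\big(hz+\beta_b(z-1)\big).$$

Under the step condition, $p(1)>0$, $p(-1)>0$ and $|p(0)|\le1$, while the leading coefficient exceeds $1$. Both roots thus lie in the open unit disk, which is (H1). Moreover,

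$$G_{12}(z)=-\frac{bh\big(hz+\beta_f(z-1)\big)}{p(z)},\qquad G_{21}(z)=-\frac{(1+cb)\,ahz\big(hz+\beta_b(z-1)\big)}{p(z)},$$

so (H2) holds as well.

Take $|z|=1$, $z\ne1$, and $s=(1-z^{-1})/h$. In $\mathcal H=\mathbb C$, the sequence $x_k=z^k$ solves (5.16) for $f=0$ and $B=b'I$, where

$$\frac1{b'}=-\frac1{\gamma s}+\frac{1-\gamma\beta_b}{\gamma(s+\gamma)}.$$

Since $\operatorname{Re}(1/s)=h/2$, the real part of $1/b'$ tends to $(1-\gamma\beta_b-\gamma h/2)/\gamma^2>\lambda$ as $z\to1$. Fix $z$ with $\operatorname{Re}(1/b')>\lambda$. This inequality persists if $f=0$ is replaced by $\frac\mu2|\cdot|^2$, with $\mu>0$ small, and $b'$ is adjusted so that $z^k$ remains a solution. We obtain a nonconvergent run on an instance, so (i) fails. ∎

## 6 Illustrations

**Example 6.1** Consider Polyak's method, with its classical tuning for curvatures between $1$ and $25$:

$$x_{k+1}=x_k+\tfrac49(x_k-x_{k-1})-\tfrac19\big(\nabla f(x_k)+B(x_k)\big).$$

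For $0<\eta\le\frac12$, take the class $\nabla f=13I+(12+\eta)N_1$ and $B=\eta(I+N_2)$. The nonpotential term is cocoercive, with Lipschitz constant less than $2\eta$.

For a scalar linear force of slope between $0$ and $26$, the recurrence is exponentially stable. This gives (H1). The numerators of $G_{12}$ and $G_{21}$ are multiples of $z$, which gives (H2).

For small $\eta$, the method converges on every linear instance. Indeed, by the spectral theorem it is uniformly exponentially stable for symmetric forces with spectrum in $[\frac12,\frac{51}2]$, and this property survives perturbations of small norm.

Following [16], let $\varphi(x)$ equal $25x$ for $x\le1$, $x+24$ for $1\le x\le2$, and $25x-24$ for $x\ge2$. The instance $\nabla f=\varphi-\frac\eta2I$, $B=\frac\eta2I$ has the cycle

$$\frac{792}{1225}\to-\frac{2208}{1225}\to\frac{2592}{1225}\to\frac{792}{1225}.$$

By Theorem 5.1, the method is universal on this class, however small $\eta$ is.

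**Example 6.2** The nonpotential oracle cannot be removed from Theorem 5.1. Consider $x_{k+1}=x_k-\nabla f(x_k)$ on the class $\nabla f=\frac74I+\frac34N_1$. It converges for $N_1=0$ and fails to converge for $f=\|\cdot\|^2$.

The function $\varphi=f-\frac12\|\cdot\|^2$ is strictly convex, and $x_{k+1}=-\nabla\varphi(x_k)$. As in the period-two theorem of Goles and Olivos [12], consider $E_k=\varphi(x_k)+\varphi(x_{k+1})+\langle x_k,x_{k+1}\rangle$. Its increment is a Bregman distance [10]:

$$E_{k+1}-E_k=\varphi(x_{k+2})-\varphi(x_k)-\langle\nabla\varphi(x_k),x_{k+2}-x_k\rangle.$$

This is positive unless $x_{k+2}=x_k$. All cycles therefore have period at most two, so the method is neither always convergent nor universal.

Now add to $\nabla f$ a term $B=\eta(I+N_2)$, with any $0<\eta<\frac14$. Then $\mathsf A=-\frac34-\eta$, and $G_{12}$ and $G_{21}$ are nonzero multiples of $(z-\mathsf A)^{-1}$. Hypotheses (H1)–(H2) hold, and the method diverges for $f=\|\cdot\|^2$ and $B=\eta I$. It is therefore universal.

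## References

[1] Adly, S., Attouch, H., Vo, V.N. Asymptotic behavior of Newton-like inertial dynamics involving the sum of potential and nonpotential terms. Fixed Point Theory Algorithms Sci. Eng., Paper No. 17 (2021).

[2] Adly, S., Attouch, H., Vo, V.N. Convergence of inertial dynamics driven by sums of potential and nonpotential operators and with implicit Newton-like damping. Preprint (2022).

[3] Alecsa, C.D., László, S., Pinţa, T. An extension of the second order dynamical system that models Nesterov's convex gradient method. Appl. Math. Optim. **84**, 1687–1716 (2021).

[4] Alvarez, F. On the minimizing property of a second order dissipative system in Hilbert spaces. SIAM J. Control Optim. **38**, 1102–1119 (2000).

[5] Alvarez, F., Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001).

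[6] Andrade, G.P., Frongillo, R., Piliouras, G. Learning in matrix games can be arbitrarily complex. Proc. Conference on Learning Theory (2021).

[7] Attouch, H., Maingé, P.E. Asymptotic behavior of second order dissipative evolution equations combining potential with nonpotential effects. ESAIM Control Optim. Calc. Var. **17**, 836–857 (2011).

[8] Bennett, C.H. Logical reversibility of computation. IBM J. Res. Develop. **17**, 525–532 (1973).

[9] Branicky, M.S. Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoret. Comput. Sci. **138**, 67–100 (1995).

[10] Bregman, L.M. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. USSR Comput. Math. Math. Phys. **7**, 200–217 (1967).

[11] Franks, J. Necessary conditions for stability of diffeomorphisms. Trans. Amer. Math. Soc. **158**, 301–308 (1971).

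[12] Goles, E., Olivos, J. Periodic behaviour of generalized threshold functions. Discrete Math. **30**, 187–189 (1980).

[13] Goujaud, B., Taylor, A., Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).

[14] Kharitenko, A., Scherer, C.W. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. IEEE Trans. Automat. Control **69** (2024).

[15] Lee, J., Ryu, E.K., Yun, C. Nesterov acceleration with operator decomposition. arXiv:2604.11105 (2026).

[16] Lessard, L., Recht, B., Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016).

[17] Marcavillaca, R.T., Roldán, F. Convergence rates of inertial dynamics under metric subregularity. arXiv:2612.08217 (2026).

[18] Megretski, A., Rantzer, A. System analysis via integral quadratic constraints. IEEE Trans. Automat. Control **42**, 819–830 (1997).

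[19] Minsky, M. Computation: Finite and Infinite Machines. Prentice-Hall (1967).

[20] Poláčik, P. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. J. Differential Equations **89**, 244–271 (1991).

[21] Polyak, B.T. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**, 1–17 (1964).

[22] Smale, S. On the differential equations of species in competition. J. Math. Biol. **3**, 5–7 (1976).

[23] Tao, T. On the universality of potential well dynamics. Dyn. Partial Differ. Equ. **14**, 219–238 (2017).

[24] Turaev, D. Maps close to identity and universal maps in the Newhouse domain. Comm. Math. Phys. **335**, 1235–1277 (2015).

[25] Zames, G., Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968).

[26] Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924 (2026).
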